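# CausalLM needs more in-context examples than prefixLM, but not many more

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding et al. (2024) showed that one particular linear-attention transformer learns worse in context under a causal mask (causalLM) than under a prefix mask (prefixLM). They conjectured that the mask itself is responsible. We bound the number of examples that the mask can cost when the weights are arbitrary and the examples are i.i.d. On polynomial regression over a finite field, a five-layer softmax prefixLM of polylogarithmic width succeeds within $\tilde O(\sqrt{n^*})$ examples of the information-theoretic threshold $n^*$. Every causalLM with $L$ layers and a width of $W$ bits stays at chance on unseen inputs for a further $n^*/O(LW)^{L+1}-\tilde O(\sqrt{n^*})$ examples. Conversely, on every task, an $L$-layer prefixLM is matched by a causalLM with twice the depth, $O(L^2/\delta^2)$ times the width and $1+\delta$ times the examples. At fixed depth, the worst-case price of the causal mask is therefore a fraction of the examples that is inverse polynomial in the width.

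## 1 Introduction

A pretrained transformer can learn a new task from labeled examples in its prompt, an ability known as in-context learning (ICL) (Brown et al., 2020; Garg et al., 2022). In a causalLM, each example attends only to itself and earlier examples. In a prefixLM, all examples attend to one another (Raffel et al., 2020).

Ding et al. (2024) compared the two masks on linear regression, using the weights of von Oswald et al. (2023). With these weights, prefixLM converges to least squares, while causalLM converges to the result of one pass of online gradient descent. Their experiments led them to conjecture that the disadvantage extends to general transformers. Their analysis, however, leaves open whether other weights remove it.

Chen, Peng and Wu (2024) proved a lower bound that holds for all weights, but it relies on a prompt whose parts are placed in an unfavorable order. In ICL the examples are i.i.d., so the order is random and later examples can substitute for earlier ones. The question for ICL is whether causalLM needs more examples, and how many more. Our contributions are as follows.

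- We prove that causalLM needs more examples, whatever its weights. On a regression task with i.i.d. examples, a five-layer prefixLM of polylogarithmic width is almost always right. On the same prompts, every causalLM of polylogarithmic width and depth $o(\log n/\log\log n)$ is asymptotically no better than a lookup table. It remains so after $n^{1-o(1)}$ further examples (Theorems 1 and 2).
- We prove that no task has a much larger gap. A moderately larger causalLM reproduces any prefixLM from $(1+\delta)n$ examples (Theorem 3).
- We show that the exponent $L+1$ in the lower bound is optimal up to an additive constant, within the class of attention mechanisms that the bound covers (Proposition 2).

To our knowledge, this is the first separation of the two masks in in-context sample complexity that holds for all weights. It uses no complexity assumption.

## 2 Background

We first fix the model and the task. Related work is discussed in Appendix A, and complete proofs are in Appendix B.

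### 2.1 Transformers: causalLM and prefixLM

A transformer reads tokens $z_1,\dots,z_{n+1}$. Position $i$ starts in the state $h_i^{(0)}=(i,z_i)$. Each of the $L\ge1$ layers has $H$ heads. A head consists of maps $Q,K$ from states to $\mathbb R^d$ and a map $V$ from states to $[-1,1]^d$. All scores $\langle Q(h),K(h')\rangle$ lie in $[-p,p]$, where the integer $p$ is the *precision*. The head computes

$$
o_i=\frac{\sum_{j} w_{ij}v_{ij}}{\sum_{j}w_{ij}},\qquad w_{ij}=e^{\langle Q(h_i),K(h_j)\rangle},\quad v_{ij}=V(h_j). \tag{1}
$$

The sums run over $j\le i$ in a **causalLM** and over $j\le\max(i,n)$ in a **prefixLM**. As in Ding et al., the examples never attend to the query.

The coordinates of $o_i$ are rounded to multiples of $2^{-p}$ in $[-1,1]$. The rounded outputs of layer $\ell$ are appended to $h_i^{(\ell-1)}$ to form $h_i^{(\ell)}$. The prediction is a function of $h_{n+1}^{(L)}$. The **width** is $W=Hdp$.

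Following Sanford et al. (2023), we allow all position-wise maps to be arbitrary. They therefore cover MLPs of any size, residual connections, normalization and positional embeddings.

A *run* is an evaluation in which every rounding error is at most $2^{-p}$. Our constructions work in every run. Our lower bound holds already for the single run given by any nondecreasing rounding rule, such as rounding to nearest.

The lower bound also covers **pairwise heads**, in which $w_{ij}>0$ and $v_{ij}\in[-1,1]^d$ are arbitrary functions of $(h_i,h_j)$. These include softmax with unbounded scores and, after scaling, linear attention. Unless stated otherwise, heads have the standard form (1).

### 2.2 In-context learning

A task draws a hidden distribution and then i.i.d. pairs $(x_1,y_1),\dots,(x_{n+1},y_{n+1})$ from it. The model receives the examples $z_i=(x_i,y_i)$ for $i\le n$ and the query $z_{n+1}=x_{n+1}$, and predicts $y_{n+1}$.

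The *risk* of a model is the expected loss of its worst run. For the 0–1 loss we call this the *error*. The weights may depend on the task and on $n$.

### 2.3 Polynomial regression over a finite field

Let $\mathbb F$ be the field with $q=2^b$ elements. Throughout, $q$ exceeds a sufficiently large absolute constant. Put

$$
D=\tfrac34q,\qquad n^*=q\ln4,\qquad \sigma=\sqrt{q\ln q}.
$$

The task draws a uniformly random polynomial $f$ over $\mathbb F$ of degree less than $D$. The inputs $x_i$ are uniform in $\mathbb F$, and $y_i=f(x_i)$. This is noiseless linear regression over $\mathbb F$ with monomial features.

The query is *new* if it differs from $x_1,\dots,x_n$. For $n\approx n^*$ this happens with probability about $1/4$, which is thus the error of a lookup table. Below $n^*$, no method does noticeably better than a lookup table.

**Proposition 1.** *If $n\le n^*-8\sigma$, then for every predictor the probability that the query is new and the prediction is correct is at most $2/q$.*

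## 3 Multi-layer in-context learners for polynomial regression

### 3.1 PrefixLM ICL

A small prefixLM learns $f$ as soon as the examples determine it.

**Theorem 1.** *For $n^*+8\sigma\le n\le2q$, there is a prefixLM with five layers and width $O(b^4)$ whose error is at most $1/q$.*

*Proof sketch.* A linear combination of $b+1$ softmax heads computes a Walsh–Hadamard transform across positions. Following Didier (2009), Lagrange interpolation over $\mathbb F$ reduces to two rounds of convolutions. One layer arranges the examples, and each round takes two more layers.

### 3.2 CausalLM ICL

Our main result is that a causalLM stays at chance well after the examples determine $f$.

**Theorem 2.** *Take any causalLM with $L$ layers, precision $p\ge b$ and width $W$, with pairwise heads allowed. Suppose that*

$$
n\;\le\; n^*+\frac{q}{(10^4LW)^{L+1}}-9\sigma .
$$

*Then, under any nondecreasing rounding rule, the probability that the query is new and the prediction is correct is at most $4/q$. In particular, the error is at least $0.24$.*

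For polylogarithmic $W$ and $L=o(\log q/\log\log q)$, the failure persists for $q^{1-o(1)}$ examples beyond the threshold. To match prefixLM at $n=\lceil n^*+8\sigma\rceil$, a causalLM needs

$$
(10^4LW)^{L+1}\ge q^{1/2-o(1)}.
$$

This means polynomial width at constant depth, or $\Omega(\log n/\log\log n)$ layers at polylogarithmic width.

*Proof sketch.* We compare the true labels with independent uniform labels, under which a new query is unpredictable. The likelihood ratio is a sum of characters, and the surplus of examples controls how many there are. It suffices to show that success has a tiny correlation with each nontrivial character.

We cut the end of the prompt into $L+1$ blocks of geometrically decreasing length. A Cauchy–Schwarz step takes two independent copies of the last block, and removes that block together with one layer. This is possible because earlier blocks cannot see the last block, which in turn learns only a few bits per token from them. The character stays nontrivial, because different input sets have different vanishing polynomials. After $L$ steps no attention remains, and a final step averages the character to zero.

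## 4 The size of the gap

### 4.1 Arbitrary tasks

The gap in Theorem 2 is a small fraction of $n^*$. The next theorem shows that this is unavoidable.

**Theorem 3.** *Let $M$ be a prefixLM for $n$ examples with $L$ layers, width $W$, parameters $d,p\ge\log_2 n$, and at most $2^W$ possible tokens. For every integer $\Delta$ with $L\le\Delta\le n$, there is a causalLM $M'$ for $n+\Delta$ examples with $2L$ layers and width $O((Ln/\Delta)^2W)$ that has the following property. Every run of $M'$ returns the prediction of some run of $M$ on the first $n$ examples and the query.*

*Consequently, for every task and every loss, the risk of $M'$ is at most the risk of $M$.*

*Proof sketch.* The model ignores the contents of the last $\Delta$ examples and uses their positions as memory. It splits these positions into $L$ groups, each of which stores all $n$ states of $M$. A group sees the whole of the preceding group, so it can evaluate a layer with full attention.

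Thus the mask alone cannot cause a loss of accuracy that persists as the number of examples grows.

### 4.2 Polynomial regression

Let $N(L,W)$ be the least $n$ for which some causalLM with at most $L$ layers, precision at least $b$ and width at most $W$ has error at most $0.2$. Theorems 1–3 bound it on both sides.

**Corollary 1.** *Fix $L\ge10$. For all sufficiently large $q$ and all $b^{13}\le W\le q^{1/(3L)}$,*

$$
\frac{q}{W^{L+2}}\;\le\;N(L,W)-n^*\;\le\;\frac{q}{W^{1/3}} .
$$

For pairwise heads, we also determine the exponent up to an additive constant.

**Proposition 2.** *For integers $L\ge4$ and $r\ge2$, some causalLM with $L$ layers of pairwise heads and width $O(rLb^2)$ has error at most $1/q$ using at most $n^*+2q/r^{L-3}+8\sigma+2$ examples.*

For example, take fixed $L\ge4$ and $W=q^\theta$ with $0<\theta(L+1)<1/2$. With pairwise heads, the required surplus lies between $q^{1-\theta(L+1)-o(1)}$ and $q^{1-\theta(L-3)+o(1)}$.

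## 5 Conclusion

The causal mask has a cost for in-context learning that no choice of weights removes, even when the examples are i.i.d. At a given prompt length, this cost can be the whole difference between learning the task and memorizing the prompt. Measured in examples it is small, and it falls polynomially with the width.

These results concern what models can represent when attention outputs have finite precision. They do not address training. Two questions remain open: the exact exponent in Corollary 1 for dot-product heads, and whether a comparable gap occurs for a natural real-valued task.

# Appendices

## A Related work

One line of work compares the two kinds of model as learners. Ding et al. (2024) analyze fixed weights and supply experiments. Liu et al. (2026) obtain the same main statistical rates for idealized autoregressive and masked objectives. Neither gives a separation over all weights.

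A second line studies expressivity. The closest result is that of Chen, Peng and Wu (2024). They show that an $L$-layer decoder with $Hdp\le n^{2^{-4L}}$ fails on some instance of a function composition problem that a small encoder solves in $O(\log L)$ layers. Arunachalam et al. (2026) use the same communication model for a related problem.

We take from Chen, Peng and Wu the use of rapidly shrinking blocks and the observation that earlier blocks retain nothing about later queries. Their proof selects indistinguishable inputs. Ours needs exponentially small correlations on a random prompt, because the bound must survive surplus examples. As a by-product, the exponent $2^{-4L}$ becomes about $1/(2L+2)$, and the bidirectional model has constant depth.

Several other tools are borrowed:

- Repeated Cauchy–Schwarz is the method of Babai, Nisan and Szegedy (1992).
- Expansion over the dual Reed–Solomon code is used by Benhamouda et al. (2018) to study leakage from secret sharing.
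- The logarithmic cost of a comparison in Lemma 4 is a form of the classical bound on triangular truncation (Kwapień and Pełczyński, 1970).
- Theorem 1 implements the decoder of Didier (2009) in attention layers.
- Theorem 3 builds on Merrill and Sabharwal (2025, Lemma 1), who simulate unmasked hard attention causally with $Ln$ padding tokens. We compress their layout into $\Delta$ positions, carry it out for softmax at finite precision, and let surplus examples supply the positions.

## B Proofs

### B.1 Proof of Proposition 1

We use McDiarmid's inequality. Suppose a function of $m$ independent variables changes by at most 1 when one variable changes. Then it deviates from its mean by at least $s$ in a given direction with probability at most $e^{-2s^2/m}$.

**Lemma 1.** *Let $R_n$ be the number of distinct values among $x_1,\dots,x_n$, where $n\le 2q$. Each of the following holds with probability at least $1-1/q$:*

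1. *$R_n\le D+(n-n^*)/4+\sigma+1$;*
2. *$R_n\ge D$, provided $n\ge n^*+8\sigma$.*

*Proof.* We have $0\le e^{-n/q}-(1-1/q)^n\le n/(2q^2)\le1/q$. Hence $\mathbb E R_n\in[\mu,\mu+1]$, where $\mu=q-\frac q4e^{-(n-n^*)/q}$.

The inequality $e^{-t}\ge1-t$ gives $\mu\le D+(n-n^*)/4$. The inequality $e^{-t}\le1-t/2$ on $[0,1]$ gives $\mu\ge D+\sigma$ when $n\ge n^*+8\sigma$. Finally, $e^{-2\sigma^2/n}\le1/q$. ∎

If $n\le n^*-8\sigma$, then $R_n<D$ with probability at least $1-1/q$. The values of $f$ at any $D$ distinct points are independent and uniform. So on this event a new query is answered correctly with probability $1/q$. This proves Proposition 1. ∎

### B.2 Proof of Theorem 1

**Lemma 2 (lookup).** *Suppose each of $N$ positions holds an address from a set of size at most $N$, and a payload in $[-1,1]^m$ whose entries are multiples of $2^{-t}$. Suppose equal addresses carry equal payloads. One head of dimension $m+O(\log N)$ and precision $O(t+\log N)$ lets each position test whether an address of its choice is visible and, if so, read the payload exactly.*

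*Proof.* Assign to the addresses unit vectors $e_u\in\mathbb R^{O(\log N)}$ with pairwise inner products at most $1/2$. The normalized $\pm1$ codewords of a binary linear code of relative distance $1/4$ will do.

A position seeking $u$ gives score $2c\langle e_u,e_v\rangle$ to address $v$. The value is the payload together with $e_v$.

If $u$ is visible, the other addresses receive total attention at most $Ne^{-c}$. For large enough $c=O(t+\log N)$ and $p\ge2c$, the rounded output determines the payload, and its second part has inner product above $3/4$ with $e_u$. If $u$ is not visible, this inner product is at most $1/2$ before rounding and below $3/4$ afterwards. ∎

Fix a basis of $\mathbb F$ over $\mathbb F_2$, identify $\mathbb F$ with $\{0,1\}^b$, and index the first $q$ positions by $\mathbb F$. For integer-valued functions on $\mathbb F$, write

$$
\hat a(u)=\sum_v(-1)^{\langle u,v\rangle}a(v),\qquad (a*a')(u)=\sum_va(v)a'(u+v),
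$$

where $\langle u,v\rangle$ is the integer inner product. The transform of $\hat a\,\hat a'$ is $q\,(a*a')$.

**Lemma 3 (Walsh transform).** *Let $q\le n\le2q$. Suppose each position $v\in\mathbb F$ holds a vector $a(v)$ of at most $b$ integers of absolute value at most $q^3$. One prefixLM layer with $H=b+1$, $d=O(b)$ and $p=O(b^2)$ lets each position obtain $\hat a(u)$ for a $u$ of its choice.*

*Proof.* Head $t\in\{1,\dots,b+1\}$ gives position $v\in\mathbb F$ the score $\langle u,v\rangle\ln t$ and the value $a(v)/q^3$. Through one extra key coordinate, it gives all other positions the score $-p$ and the value $0$. Up to an error of $O(q2^{-p})$, its output is

$$
\frac{\sum_vt^{\langle u,v\rangle}a(v)}{q^3Z_t(u)},\qquad Z_t(u)=(1+t)^{|u|}2^{b-|u|},
$$

where $|u|$ is the Hamming weight. The position knows $Z_t(u)$.

Lagrange interpolation at the nodes $1,\dots,b+1$ gives

$$
(-1)^s=\sum_tc_t\,t^s\quad(0\le s\le b),\qquad c_t=\prod_{t'\ne t}\frac{-1-t'}{t-t'}.
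$$

Both $|c_t|$ and $Z_t(u)$ are at most $(b+2)^b$. So for a suitable $p=O(b^2)$, a linear combination of the outputs is within $1/3$ of $\hat a(u)$ in each coordinate. Round it to the nearest integer vector. ∎

Now let $X=\{x_1,\dots,x_n\}$, let $\iota$ be its indicator, and let $x$ be the query. Define

$$
T(u)=\prod_{v\in X\setminus\{u\}}(u+v).
$$

Put $c(u)=f(u)/T(u)$ on $X$ and $c(u)=0$ elsewhere. Put $I(u)=1/u$, with $I(0)=0$. If $|X|\ge D$ and $x\notin X$, Lagrange's formula in characteristic two reads

$$
f(x)=T(x)\sum_{u}c(u)I(x+u). \tag{2}
$$

Let $\lg$ be the discrete logarithm to a fixed generator of $\mathbb F^\times$, with values in $\{0,\dots,q-2\}$ and with $\lg0=0$. Then $\lg T\equiv\iota*\lg \pmod{q-1}$.

Write $c_i$ and $I_j$ for the binary coordinates of $c$ and $I$. Let $\mu_{ijt}\in\{0,1\}$ be the structure constants of multiplication in $\mathbb F$. Coordinate $t$ of the sum in (2) is the parity of $\sum_{i,j}\mu_{ijt}(c_i*I_j)(x)$.

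The five layers are as follows. The first uses Lemma 2 and the others use Lemma 3.

1. Position $u$ obtains $\iota(u)$, and also $f(u)$ if $u\in X$. The query does the same for $x$.
2. Position $u$ obtains $\hat\iota(u)$.
3. Transforming $\hat\iota\cdot\widehat{\lg}$ gives $T(u)$ to position $u$ and $T(x)$ to the query. Position $u$ now knows $c(u)$.
4. Position $u$ obtains $\hat c_1(u),\dots,\hat c_b(u)$.
5. The query transforms the $b$ functions $\sum_{i,j}\mu_{ijt}\hat c_i\hat I_j$ and evaluates (2). If $x\in X$, it returns the label from layer 1 instead.

All transformed integers are at most $q^3$ in absolute value. The width is $O(b^4)$, and the prediction is correct whenever $|X|\ge D$. Lemma 1 completes the proof. ∎

This construction does not need the full power of arbitrary position-wise maps. If the positional embedding of $u$ stores $\widehat{\lg}(u)$ and the $\hat I_j(u)$, every map has a Boolean circuit of size $\mathrm{poly}(b)$.

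### B.3 Proof of Theorem 2

Put $\Delta=q/(10^4LW)^{L+1}$, so that $\Delta\le10^{-8}q$. The query is new with probability $(1-1/q)^n\ge0.249$. Hence the error bound follows from the bound $4/q$.

By Proposition 1 we may assume $n>n^*-8\sigma$. Then $\Delta>\sigma$ and $q\le n\le n^*+\Delta$.

**Step 1: blocks.** Set

$$
N_{L+1}=\lceil128\,b\Delta\rceil,\qquad N_{k-1}=2000LW\,N_k\quad(2\le k\le L+1).
$$

Since $b\le W$, we have $N_1\le129\,b\Delta(2000LW)^L\le q/300$. Also $\sum_kN_k\le2N_1$. Split the positions $1,\dots,n+1$ into consecutive blocks $B_0,B_1,\dots,B_{L+1}$, with $|B_k|=N_k$ for $k\ge1$.

Call position $i$ *fresh* if $x_i\notin\{x_1,\dots,x_{i-1}\}$. Let $S$ be the set of fresh positions, and let $S_k=S\cap B_k$. The *pattern* of the prompt records which positions have equal inputs. Call a pattern *good* if

$$
|S|\le D+2\Delta-1\qquad\text{and}\qquad |S_k|\ge N_k/16\quad\text{for all }k\ge1.
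$$

By Lemma 1, the first condition fails with probability at most $1/q$, because $|S|\le R_n+1$ and $\Delta>\sigma\ge4$. This condition implies $|S|\le7q/8$.

For the second condition, mark a position if it is fresh or if more than $7q/8$ distinct inputs precede it. Given the past, each position is marked with probability at least $1/8$. The number of marks in $B_k$ therefore dominates a $\mathrm{Binomial}(N_k,1/8)$ variable, and is below $N_k/16$ with probability at most $e^{-N_k/128}$. These probabilities sum to at most $1/q$. When $|S|\le7q/8$, all marked positions are fresh.

So the pattern is good with probability at least $1-2/q$. **From now on, condition on a good pattern in which the query is fresh.** It suffices to bound the conditional probability of success by $2/q$.

If $|S|\le D$, this probability is $1/q$. So assume $|S|=D+\nu$ with $1\le\nu\le2\Delta-1$.

**Step 2: comparison with random labels.** The inputs $(x_i)_{i\in S}$ form a uniformly random sequence of distinct field elements. Define the *null law*, with expectation $\mathbb E_0$, by making the labels $(y_i)_{i\in S}$ uniform, independent of each other, and independent of the inputs. Under both laws, each non-fresh position copies the fresh position that the pattern prescribes.

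Under the true law, $(y_i)_{i\in S}$ is uniform on the $D$-dimensional space of evaluations of polynomials of degree below $D$. The dual of this space consists of the vectors

$$
\Big(g(x_i)\Big/\prod_{j\in S\setminus\{i\}}(x_i-x_j)\Big)_{i\in S},\qquad\deg g<\nu .
$$

Indeed, these vectors form a $\nu$-dimensional space. By Lagrange's formula, the inner product of such a vector with $(f(x_i))_i$ is the coefficient of degree $|S|-1$ in $gf$, which is zero.

Let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. By orthogonality, the likelihood ratio of the true law to the null law is the sum of $\chi(\langle c,y\rangle)$ over all dual vectors $c$. The zero vector contributes the null probability of success, which is $1/q$. Therefore

$$
\Pr[\text{success}]=\frac1q+\sum_{\substack{g\ne0\\ \deg g<\nu}}\mathbb E_0\left[\mathbf 1_{\text{success}}\;\chi\Big(\sum_{i\in S}\frac{y_i\,g(x_i)}{\prod_{j\in S\setminus\{i\}}(x_i-x_j)}\Big)\right]. \tag{3}
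$$

**Step 3: what a block learns.** Let $\omega_k=(x_i,y_i)_{i\in S_k}$, and write $\omega_{<k}=(\omega_0,\dots,\omega_{k-1})$. For $k\ge1$, the *view* $U_k$ consists of

- the pairs $(x_i,y_i)$ for $i\in B_k$, and
- the rounded head outputs at the positions of $B_k$ in layers $1,\dots,k-1$.

By causality, $U_k$ is a function of $\omega_0,\dots,\omega_k$. It determines $\omega_k$ and the states of $B_k$ through layer $k-1$. The last view $U_{L+1}$ includes the label $y_{n+1}$, which the model does not receive, so it determines $\mathbf 1_{\text{success}}$.

Fix $k\ge2$. For a real function $F$ of $\omega_{<k}$, let $\|F\|$ be the infimum of $\sum_t|c_t|$ over all representations

$$
F=\sum_tc_t\,\alpha_t(\omega_{<k-1})\,\phi_t(U_{k-1}),\qquad|\alpha_t|,|\phi_t|\le1 .
$$

This norm is subadditive and submultiplicative.

Each candidate value $u$ of $U_k$ specifies a value $\omega(u)$ of $\omega_k$. Let $J_u(\omega_{<k})$ be the indicator that the view computed from $\omega_{<k}$ and $\omega(u)$ equals $u$.

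**Lemma 4.** $\sum_u\|J_u\|\le2^{6LWN_k}$.

*Proof.* We first bound the norm of a comparison $\mathbf 1[A(\omega_{<k-1})+A'(U_{k-1})\ge0]$, where $A$ and $A'$ are real functions. A strict comparison is treated identically.

The function $A$ takes at most $q^{2q}$ values. Let $s\ge1$ be the rank of its actual value among them, in increasing order. Let $s'$ be the number of its values for which the comparison fails, given $U_{k-1}$. The comparison holds exactly when $s>s'$.

Write $s$ and $s'$ with $2qb+1$ bits. Then $\mathbf 1[s>s']$ is a sum over bit positions. Each term is the indicator that the higher bits agree, that $s$ has a 1 at this position, and that $s'$ has a 0 there. The indicator that two bit strings $a,a'$ agree is the average over all strings $\tau$ of $(-1)^{\tau\cdot a}(-1)^{\tau\cdot a'}$. So each term has norm at most 1, and the comparison has norm at most $2qb+1$.

Next, $J_u$ is the product of the indicators of the following checks.

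(a) Each non-fresh pair listed in $u$ equals the pair it copies.

(b) For each position of $B_k$ and each layer $\ell\le k-1$, each output coordinate rounds to the value listed in $u$. Here (1) is evaluated with the states that $u$ specifies for $B_k$ and the true states of the earlier blocks.

The true view passes all checks. Conversely, if all checks pass, induction on $\ell$ shows that the states specified by $u$ are the true ones.

A check of type (a) is a constant, a function of $U_{k-1}$, or a function of $\omega_{<k-1}$. Its norm is at most 1.

Since rounding is nondecreasing, a check of type (b) asks whether a coordinate lies in an interval. It is thus a difference of two indicators, each of which is constant or has the form

$$
\mathbf 1\Big[\sum_{j\le i}w_{ij}(v_{ij}-\theta)\ge0\Big],
$$

possibly with strict inequality. Here $v_{ij}$ denotes the coordinate in question. The terms with $j\in B_k$ are fixed by $u$. The terms with $j\in B_{k-1}$ are functions of $U_{k-1}$, because they use states from layer $\ell-1\le k-2$. By causality, the remaining terms are functions of $\omega_{<k-1}$. So the check has norm at most $4qb+2\le q^2$.

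There are at most $LHdN_k$ checks of type (b), and at most $q^{2N_k}2^{(p+2)LHdN_k}$ candidates $u$. Since $2\le b\le p$,

$$
\log_2\sum_u\|J_u\|\le N_k\big(2b+LHd(p+2+2b)\big)\le6LWN_k.\qquad∎
$$

**Step 4: removing one block and one layer.** Let $Y=(y_i)_{i\in S_0}$. For $k\ge1$ and $i\in S_0$, put

$$
P_k(x)=\prod_{j\in S_k}(x-x_j),\qquad\lambda_i=\prod_{j\in S_0\setminus\{i\}}(x_i-x_j)^{-1}.
$$

For a fixed function $\gamma:\mathbb F\to\mathbb F$ and $k\ge0$, define

$$
\chi_{k,\gamma}=\chi\Big(\sum_{i\in S_0}\frac{y_i\lambda_i\gamma(x_i)}{P_1(x_i)\cdots P_k(x_i)}\Big),\qquad\zeta_k=\nu+\sum_{j>k}N_j .
$$

For $k\ge1$, let

$$
\varepsilon_k=\sup\big|\mathbb E_0[\chi_{k,\gamma}\;\psi\;\alpha(\omega_{<k})\;\phi(U_k)]\big|.
$$

The supremum runs over all $\gamma$ with at most $\zeta_k$ zeros and all real functions $\psi,\alpha,\phi$ bounded by 1 in absolute value. Here $\psi$ is a function of $\omega_0,\dots,\omega_k$ that **does not depend on $Y$**.

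**Lemma 5.** *For $1\le k\le L+1$, we have $\varepsilon_k\le2^{-N_k/64}$.*

*Proof.* Fix admissible $\gamma,\psi,\alpha,\phi$, and put $G=\chi_{k,\gamma}\,\psi\,\phi(U_k)$. Given $\omega_{<k}$, draw an independent copy $\omega_k'$ of $\omega_k$. Use primes for quantities computed from this copy. By Cauchy–Schwarz,

$$
\big(\mathbb E_0[\alpha G]\big)^2\le\mathbb E_0\big[\mathbb E_0[G\mid\omega_{<k}]^2\big]=\mathbb E_0[GG'].
$$

Given $\omega_{<k}$, the roots of $P_k$ form a uniformly random subset of size $|S_k|$ of the unused field elements. There are $m\ge q/8\ge2|S_k|$ such elements. So the event $P_k=P_k'$ contributes at most

$$
\binom{m}{|S_k|}^{-1}\le2^{-|S_k|}\le2^{-N_k/16}.
$$

When $P_k\ne P_k'$, define

$$
\tilde\gamma(x)=\gamma(x)\Big(\frac1{P_k(x)}-\frac1{P_k'(x)}\Big),
$$

and set $\tilde\gamma(x)=1$ at the roots of $P_kP_k'$. No $x_i$ with $i\in S_0$ is such a root. Since the characteristic is two,

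$$
\chi_{k,\gamma}\,\chi_{k,\gamma}'=\chi_{k-1,\tilde\gamma}.
$$

The polynomial $P_k-P_k'$ is nonzero and has degree less than $N_k$. Hence $\tilde\gamma$ has at most $\zeta_k+N_k=\zeta_{k-1}$ zeros.

*Case $k=1$.* Condition on the inputs in $S_0$ and on $\omega_1,\omega_1'$, with $P_1\ne P_1'$. The labels $Y$ are still independent and uniform. The views $U_1$ and $U_1'$ contain no head outputs, so they depend on $Y$ only through the at most $N_1$ labels copied into $B_1$.

We have $\zeta_0\le3N_1$ and $|S_0|\ge D-2N_1>4N_1$. So some $i\in S_0$ is not copied into $B_1$ and has $\tilde\gamma(x_i)\ne0$. The product $GG'$ depends on $y_i$ only through the factor $\chi(y_i\lambda_i\tilde\gamma(x_i))$, which has mean zero. Therefore $\varepsilon_1^2\le2^{-N_1/16}$.

*Case $k\ge2$.* Let $\pi_u$ be the null probability that $\omega_k=\omega(u)$, given $\omega_{<k}$. It lies in $[0,1]$ and depends only on the earlier inputs. Let $\psi_u$ be $\psi$ evaluated at $\omega_k=\omega(u)$, with $\psi_u=0$ where $\pi_u=0$.

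Summing over the values of the two views, the event $P_k\ne P_k'$ contributes

$$
\sum_{u,u':\,P_k\ne P_k'}\phi(u)\phi(u')\;\mathbb E_0\big[\chi_{k-1,\tilde\gamma}\cdot\pi_u\pi_{u'}\psi_u\psi_{u'}\cdot J_uJ_{u'}\big],
$$

where each expectation is over $\omega_{<k}$. For fixed $u,u'$, the function $\tilde\gamma$ is fixed and has at most $\zeta_{k-1}$ zeros. The middle factor is bounded by 1 and does not depend on $Y$.

Expand $J_uJ_{u'}$ as in the definition of the norm. Every resulting term has the form that defines $\varepsilon_{k-1}$, so the expectation is at most $\|J_u\|\,\|J_{u'}\|\,\varepsilon_{k-1}$ in absolute value. Lemma 4 now gives

$$
\varepsilon_k^2\le2^{-N_k/16}+2^{12LWN_k}\,\varepsilon_{k-1}. \tag{4}
$$

By induction, $\varepsilon_{k-1}\le2^{-N_{k-1}/64}\le2^{-31LWN_k}$. Since $N_k\ge32$, we obtain $\varepsilon_k^2\le2^{1-N_k/16}\le2^{-N_k/32}$. ∎

**Step 5: conclusion.** Each character in (3) equals $\chi_{L+1,g}\,\psi$, where $\psi$ collects the terms with $i\notin S_0$ and so does not depend on $Y$. The polynomial $g$ has fewer than $\nu=\zeta_{L+1}$ zeros, and $\mathbf 1_{\text{success}}$ is a function of $U_{L+1}$. By Lemma 5,

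$$
\Pr[\text{success}]\le\frac1q+q^{\nu}\,2^{-N_{L+1}/64}\le\frac1q+q^{2\Delta-1}q^{-2\Delta}=\frac2q .
$$

Adding the probability of a pattern that is not good gives $4/q$. ∎

### B.4 Proof of Theorem 3

Let $a=\lfloor\Delta/L\rfloor$ and $r=\lceil n/a\rceil=O(Ln/\Delta)$. After position $n$, form consecutive groups $G_0,\dots,G_{L-1}$ of $a$ positions each. Give each of these positions $r$ slots. Assign the indices $1,\dots,n$ to distinct slots, in the same way in every group.

We build a run of $M$ and maintain the following invariant for $1\le\ell\le L$. After layer $2\ell-1$ of $M'$, the slot of $i$ in each of $G_{\ell-1},\dots,G_{L-1}$ knows $h_i^{(\ell-1)}$, and the query knows its own state after $\ell-1$ layers of $M$.

*Layer 1.* Encode each token as $Hd$ numbers of $p$ bits. By Lemma 2, with positions as addresses, $rH$ heads copy the first $n$ tokens into their slots.

*Layer $2\ell$.* The query, and also $G_\ell$ if $\ell<L$, evaluate layer $\ell$ of $M$. Let $p'$ be the precision of $M'$. For each head of $M$ and each pair of slots $(c,c')$, use one head whose query vector is $(Q,1)$, computed from slot $c$. The query token uses its own simulated state. The keys and values are:

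| Source position | Key | Value |
|---|---|---|
| in $G_{\ell-1}$, with slot $c'$ occupied | $(K,0)$ from that slot | $(V,0)$ from that slot |
| position 1 | $(0,0)$ | $(0,1)$ |
| any other position | $(0,-p')$ | $(0,0)$ |

Let $A_{c'}$ and $Z_{c'}$ be the contributions to the numerator and denominator of (1) from the indices stored in slots $c'$. Up to an error of $O(n2^{-p'})$, the head returns

$$
\frac{(A_{c'},1)}{1+Z_{c'}}.
$$

Since $\|A_{c'}\|_\infty\le Z_{c'}\le ne^p$, this determines $A_{c'}$ and $Z_{c'}$ to within $2^{-p'+O(p+\log n)}$.

Sum these quantities over $c'$. The query also adds its self-attention term, which it computes locally. The true denominator is at least $e^{-p}$. So a suitable $p'=O(p)$ gives the output (1) to within $2^{-p-1}$. Rounding to the nearest multiple of $2^{-p}$ in $[-1,1]$ leaves an error of at most $2^{-p}$, which extends the run of $M$.

*Layer $2\ell+1$, for $\ell<L$.* The later groups copy the new outputs from $G_\ell$, using Lemma 2 with $rH$ heads. Each output of $M$ is computed once and then copied exactly, so all groups follow the same run. This restores the invariant.

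After layer $2L$, the query knows its final state in $M$ and returns the prediction of $M$. The model $M'$ has $r^2H$ heads of dimension $d+O(\log n)=O(d)$ and precision $O(p)$. Its width is therefore $O(r^2W)$.

Finally, the first $n$ examples, the query and its label have the same joint law as in a prompt with $n$ examples. This gives the statement about risk. ∎

### B.5 Proof of Corollary 1

For large $q$, we have $q/(10^4LW)^{L+1}\ge2q/W^{L+2}$ and $q/W^{L+2}\ge q^{0.6}\ge9\sigma$. Theorem 2 then gives the lower bound.

For the upper bound, apply Theorem 3 to the model of Theorem 1, with $n=\lceil n^*+8\sigma\rceil$ and $\Delta=\lfloor q/(2W^{1/3})\rfloor$. The resulting causalLM has ten layers and width $O(W^{2/3}b^4)\le W$. Its surplus is at most $\Delta+8\sigma+1\le q/W^{1/3}$. ∎

### B.6 Proof of Proposition 2

With constant weights and precision $O(b)$, a pairwise head lets position $i$ compute exactly any sum $\sum_{j\le i}F(h_i,h_j)$ of integers in $[0,q]$, when there are $O(q)$ positions. Using binary coordinates or discrete logarithms, it can thus compute such a sum in $\mathbb F$, or such a product in $\mathbb F^\times$, with width $O(b^2)$.

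Put $\kappa=L-3$, $n_0=\lceil n^*+8\sigma\rceil$ and $a=\lceil n_0/r^\kappa\rceil$. Use $n_0+a$ examples, and let $A_{\kappa+1}$ be the last $a$ of them. Split the first $n_0$ positions into consecutive blocks $A_1,\dots,A_\kappa$. Working from the right, give $A_k$ either $ar^{\kappa+1-k}$ positions or all that remain, whichever is fewer. Then $|A_k|\le r|A_{k+1}|$, so we can assign each example of $A_k$ to a *host* in $A_{k+1}$, with at most $r$ examples per host.

Let $T_k(x)$ be the product of $x-x_j$ over the fresh $j\in A_1\cup\dots\cup A_k$ with $x_j\ne x$. Let $f_k$ be the polynomial of least degree that interpolates the fresh examples of these blocks, with $f_0=0$. For fresh $j\in A_k$, put

$$
c_j=\frac{y_j-f_{k-1}(x_j)}{T_k(x_j)}.
$$

Apply Lagrange's formula to each difference $f_t-f_{t-1}$. For $x$ outside the inputs of $A_1\cup\dots\cup A_k$, this gives

$$
f_k(x)=\sum_{t\le k}\ \sum_{\text{fresh }j\in A_t}\frac{c_j\,T_t(x)}{x-x_j}. \tag{5}
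$$

The layers are as follows.

- In layer 1, each position learns whether it is fresh.
- In layer 2, the hosts copy their fresh examples. The query copies its label if it is not new.
- In layer 3, the host of each fresh $j\in A_k$ computes $T_1(x_j),\dots,T_k(x_j)$. The query computes all $T_t(x_{n+1})$. The coefficients $c_j$ of $A_1$ are now known to their hosts.
- In layer $k+2$, for $2\le k\le\kappa$, the hosts of $A_k$ evaluate $f_{k-1}(x_j)$ by (5) and obtain $c_j$. All coefficients they need are held at earlier positions.
- In layer $\kappa+3=L$, a new query evaluates $f_\kappa(x_{n+1})$ by (5).

Each layer computes $O(rL)$ sums or products per position, so the width is $O(rLb^2)$. By Lemma 1, $f_\kappa=f$ with probability at least $1-1/q$. Finally, $n_0+a\le n^*+8\sigma+2+2q/r^{L-3}$. ∎
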